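# Synchronization via randomly labeled disconnected networks with singular coupling matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical $m$-dimensional systems coupled via $r$ balanced directed networks, with edge weights at least 1 and symmetric positive semidefinite coupling matrices $D_k$. Every network may be disconnected and every $D_k$ may be singular. Suppose that each component of the $k$-th network has at least $b_k\ge2$ vertices, and that $\sum_k(1-1/b_k)\dim D_kW>\dim W$ for all nonzero subspaces $W\subseteq\mathbb R^m$. We show that if the networks are labeled independently at random, then with probability tending to one they synchronize all systems with a given Lipschitz constant, at a coupling strength independent of the number of systems. The condition is also necessary for undirected networks with bounded weights in which a positive fraction of the vertices lie in components of size exactly $b_k$. We also treat singular stabilizing feedback and discrete time. For planar systems coupled via three networks along pairwise independent directions, we find the exact largest array that given bounds on the component sizes allow.

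*Index Terms*: synchronization, multilayer networks, random graphs, Brascamp–Lieb inequality.

## I. Introduction

Several networks acting together can synchronize an array that none of them synchronizes alone. Wu [1], using the Lyapunov method of [2], identified two ways in which this happens. In the first, the networks may be disconnected, but the coupling matrices are nonsingular and the Laplacian matrices are normal and commute. In the second, the coupling matrices may be singular, but each network is well connected. He also pointed out that the sum of the networks depends on how their vertices are labeled.

We ask what happens when both deficiencies occur together. Suppose that every network consists of small components and transmits only part of the state. How large must the components be for a typical labeling to synchronize an arbitrarily large array with bounded coupling?

Earlier work on multiple networks includes master stability analyses [3], [4] and the connection graph method of [5]. Singular coupling is also studied in the theory of matrix-weighted graphs [6], [7], where a spanning tree of positive definite weights is a standard sufficient condition for consensus. Our arrays typically have no such tree. Cut conditions do not help either, since Hansen [8] showed that for matrix weights a large Cheeger constant does not imply a spectral gap.

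The closest results are the strong convergence theorems for random permutations and matchings [9] and for uniformly random actions of free products of finite groups [10]. For those ensembles they identify limiting spectra with spectra of operators on infinite graphs, for which norm formulas such as [11] are available. They offer another route to the special case of perfect matchings.

We go beyond these works in three respects:

1. We decide when the limiting spectral gap is positive, by an explicit criterion on the ranks of the $D_k$ on subspaces.
2. The sufficiency theorem allows balanced networks of any shape, with unequal components and unbounded degrees.
3. The criterion covers systems that need feedback in only some state variables.

The criterion is a strict form of the dimension condition for Brascamp–Lieb inequalities [12]. It shows, for example, that $2m+1$ random perfect matchings, each transmitting one scalar in general position, synchronize $m$-dimensional Lipschitz systems with bounded coupling, and that $2m$ do not.

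Section II develops the tools. The main result, Theorem III.1, and its special cases are in Section III. Section IV treats discrete time.

## II. Mathematical preliminaries

Throughout, $D_1,\dots,D_r$ and $P$ are real symmetric positive semidefinite $m$ by $m$ matrices, $b_k\ge2$ are integers, and
$$p_k=1-1/b_k .$$
We identify a symmetric matrix $X$ with the quadratic form $X[v]=v^TXv$. A vector $x=(x_1,\dots,x_n)$ is *centered* if $\sum_i x_i=0$, and $\|x\|^2=\sum_i|x_i|^2$.

Graphs are directed, with weights $a_{ij}\ge0$ and Laplacian matrix $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$. A graph is *balanced* if $L$ has zero column sums. A *component* is a weakly connected component. A *random labeling* of $r$ graphs or partitions on $\{1,\dots,n\}$ applies an independent uniform permutation to each.

We write w.h.p. for "with probability tending to 1 as $n\to\infty$". Shannon entropy, in nats, is denoted by $H$. The letter $C$ denotes constants that may change from line to line.

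**Definition II.1.** For a subspace $W\subseteq\mathbb R^m$, let
$$\delta(W)=\sum_kp_k\dim D_kW-\dim W .$$

Since $D_k(U+W)=D_kU+D_kW$ and $D_k(U\cap W)\subseteq D_kU\cap D_kW$,
$$\delta(U+W)+\delta(U\cap W)\le\delta(U)+\delta(W).\tag{1}$$
The function $\delta$ takes finitely many values, and by (1) the sum of two minimizers is a minimizer. Hence there is a **largest minimizer $W^*$**. Note that $W^*=0$ if and only if $\delta(W)>0$ for all $W\ne0$.

The first lemma is a variant of the reduction of Brascamp–Lieb data to geometric form [12].

**Lemma II.1.** There exist a linear map $\pi$ from $\mathbb R^m$ onto a Euclidean space with $\ker\pi=W^*$, orthogonal projections $\Pi_k$ of that space, and $\kappa>1$, such that $\Pi_k\pi$ vanishes on $\ker D_k$ and
$$\sum_kp_k\Pi_k\succeq\kappa I.\tag{2}$$

*Proof:* Let $\pi$ be the quotient map onto $\mathbb R^m/W^*\cong\mathbb R^d$. We may assume $d\ge1$. Each $D_k$ induces a surjection $\bar D_k$ from this space onto $D_k\mathbb R^m/D_kW^*$, which we write as a matrix. If $\bar W=W/W^*\neq0$, then
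$$\sum_kp_k\dim\bar D_k\bar W-\dim\bar W=\delta(W)-\delta(W^*)>0.\tag{3}$$
For symmetric $M\succ0$ define
$$\Phi(M)=\sum_kp_k\log\det(\bar D_kM\bar D_k^T)-\log\det M+\operatorname{tr}M^{-1},$$
where an empty determinant is 1.

We show that $\Phi$ attains its infimum. Take a minimizing sequence, with eigenvalues $s_1\ge\dots\ge s_d$. Pass to a subsequence along which the corresponding orthonormal eigenvectors converge to $v_1,\dots,v_d$. Let $W_j=\operatorname{span}(v_1,\dots,v_j)$, and let $\delta_j$ be the left side of (3) for $W_j$. Thus $\delta_0=0$ and $\delta_j>0$ for $j\ge1$.

Let $\mathcal J_k=\{j:\bar D_kW_j\ne\bar D_kW_{j-1}\}$. The vectors $\bar D_kv_j$, $j\in\mathcal J_k$, form a basis of the range of $\bar D_k$. By the Cauchy–Binet formula, eventually $\det(\bar D_kM\bar D_k^T)\ge C^{-1}\prod_{j\in\mathcal J_k}s_j$. Therefore
$$\begin{aligned}\Phi(M)+C&\ge\sum_j(\delta_j-\delta_{j-1})\log s_j+\frac1{s_d}\\&=\sum_{j<d}\delta_j\log\frac{s_j}{s_{j+1}}+\delta_d\log s_d+\frac1{s_d}.\end{aligned}$$
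So all the $s_j$ stay in a compact subset of $(0,\infty)$, and a minimizer $M$ exists.

The gradient vanishes at $M$, which gives
$$\sum_kp_k\bar D_k^T(\bar D_kM\bar D_k^T)^{-1}\bar D_k=M^{-1}+M^{-2}.$$
The matrices $\Pi_k=M\bar D_k^T(\bar D_kM\bar D_k^T)^{-1}\bar D_k$ are orthogonal projections for the inner product $u^TM^{-1}v$. They vanish on $\pi(\ker D_k)$, and $\sum_kp_k\Pi_k=I+M^{-1}$ has all its eigenvalues above 1. ∎

The condition that will govern synchronization is $PW^*=0$. It is equivalent to a semidefinite feasibility problem whose size does not involve $n$.

**Lemma II.2.** $PW^*=0$ if and only if there are symmetric matrices $X,X_1,\dots,X_r$ with
$$0\preceq X_k\preceq X,\qquad\ker D_k\subseteq\ker X_k,\qquad X+P\preceq\sum_kp_kX_k.\tag{4}$$

*Proof:* If $PW^*=0$, take $X[v]=t|\pi v|^2$ and $X_k[v]=t|\Pi_k\pi v|^2$ with $t$ large.

Conversely, assume (4), and let $U=\ker X$ and $W=U+W^*$. By (4), the $X_k$ and $P$ vanish on $U$. They therefore define forms on $W/U$, on which $X$ is an inner product. With respect to this inner product the trace of $X_k$ is at most its rank, which is at most
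$$\dim W-\dim\big(U+(W\cap\ker D_k)\big)=\dim D_kW-\dim D_kU.$$
Taking traces on $W/U$ in the last inequality of (4), and then using (1),
$$\operatorname{tr}P\le\delta(W)-\delta(U)\le\delta(W^*)-\delta(U\cap W^*)\le0 .$$
Hence $P$ vanishes on $W\supseteq W^*$. ∎

The next proof adapts the heat flow approach to entropic Brascamp–Lieb inequalities [13]. For a random vector $Y$ with finite second moment, let $J_Y(t)$ be the mutual information $I(Y;\sqrt t\,Y+N)$, where $N$ is an independent standard Gaussian vector. We use the identity [14, Theorem 2]
$$J_Y(t)=\frac12\int_0^t\mathbb E\big|Y-\mathbb E[Y\mid\sqrt s\,Y+N]\big|^2\,ds.\tag{5}$$

**Lemma II.3.** Let the orthogonal projections $\Pi_k$ of $\mathbb R^d$ satisfy (2) with $\kappa>1$. Let $Z$ be a random vector with finite second moment, and put $Z_k=\Pi_kZ$. Suppose that
$$\sum_kp_kH(\phi_k(Z_k))\le H(\phi_1(Z_1),\dots,\phi_r(Z_r))\tag{6}$$
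whenever each $\phi_k$ is a Borel map that takes finitely many values and is almost surely continuous at $Z_k$. Then $Z$ is almost surely constant.

*Proof:* Regard $Z_k$ as a vector in the range of $\Pi_k$, with noise $\Pi_kN$. Its noisy observation is a function of $\sqrt sZ+N$. So its mean square error in (5) is at least $\mathbb E|\Pi_k(Z-\mathbb E[Z\mid\sqrt sZ+N])|^2$. By (2),
$$\sum_kp_kJ_{Z_k}(t)\ge\kappa J_Z(t).\tag{7}$$

For each $Y\in\{Z,Z_1,\dots,Z_r\}$ choose nested cubic grids of sides $h=2^{-j}$, translated so that all faces have probability zero. Let $Y^h$ be the lower corner of the cell containing $Y$. We claim that
$$|H(Y^h)-J_Y(h^{-2})|\le C,\tag{8}$$
with $C$ depending only on $d$. Rescale so that $h=1$, and put $R=Y+N$. Then
$$J_Y(1)=H(Y^1)-H(Y^1\mid R)+I(Y;R\mid Y^1).$$
Since $|Y-Y^1|^2\le d$, the last term is at most the capacity of a Gaussian channel of power $d$. Also $H(Y^1\mid R)\le H(Y^1-R^1)\le C$, because $Y^1-R^1$ is an integer vector with bounded second moment. This proves (8).

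Apply (6) to the grids with all cells outside a large cube merged, and let the cube grow. We get
$$\sum_kp_kH(Z_k^h)\le H(Z_1^h,\dots,Z_r^h).\tag{9}$$
The projection of a cell meets a bounded number of cells, so the right side is at most $H(Z^h)+C$. With (7) and (8) this gives $(\kappa-1)H(Z^h)\le C$.

As $h\to0$, $H(Y^h)$ increases to $H(Y)$, which is infinite unless $Y$ is discrete. Hence $Z$ is discrete and $H(Z)<\infty$. The right side of (9) is also at most $H(Z)$, so
$$\kappa J_Z(t)\le\sum_kp_kJ_{Z_k}(t)\le\sum_kp_kH(Z_k)\le H(Z).$$
Mutual information is lower semicontinuous under convergence in law, and $(Z,Z+N/\sqrt t)\to(Z,Z)$ as $t\to\infty$. Thus $\kappa H(Z)\le H(Z)$, and $H(Z)=0$. ∎

We now turn to random partitions. The entropy of a coloring of $\{1,\dots,n\}$ means the entropy of the color of a uniformly chosen vertex. Part (ii) below is a counting inequality of the kind used for random regular graphs in [15].

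**Lemma II.4.** Let $\kappa'>1$. There is $\epsilon>0$, depending only on $r$ and $\kappa'$, with the following property. Let $\mathcal B_1,\dots,\mathcal B_r$ be randomly labeled partitions of $\{1,\dots,n\}$, where the blocks of $\mathcal B_k$ have at least $b_k$ elements. Then for each fixed integer $q\ge1$, w.h.p.:

(i) Every set $S$ with $|S|\le\epsilon n$ satisfies $\sum_kp_k|S_k|\le\kappa'|S|$, where $S_k$ is the union of the blocks of $\mathcal B_k$ contained in $S$.

(ii) If each $\sigma_k$ is a coloring with at most $q$ colors that is constant on the blocks of $\mathcal B_k$, then $\sum_kp_kH(\sigma_k)\le H(\sigma_1,\dots,\sigma_r)+1/q$.

*Proof:* (i) Fix $S$ of size $s\ge1$ and let $\theta=s/n$. If there are $\nu_k(t)$ unions of blocks of $\mathcal B_k$ with $t$ elements, then
$$\nu_k(t)\theta^{t/b_k}\le\prod_{B\in\mathcal B_k}(1+\theta^{|B|/b_k})\le(1+\theta)^n\le e^s.$$
Each such union lands inside $S$ with probability at most $\theta^t$. So $\Pr(|S_k|=t)\le e^s\theta^{p_kt}$.

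There are at most $(s+1)^r\le e^{rs}$ possibilities for the sizes $|S_k|$. By independence, $S$ violates (i) with probability at most $e^{2rs}\theta^{\kappa's}$. There are at most $(e/\theta)^s$ sets of size $s$, so (i) fails with probability at most
$$\sum_{1\le s\le\epsilon n}\big(e^{2r+1}(s/n)^{\kappa'-1}\big)^s.$$
Choose $\epsilon$ with $e^{2r+1}\epsilon^{\kappa'-1}=1/2$. The sum then tends to zero by dominated convergence.

(ii) Fix the joint color frequencies $\tau$, with marginals $\tau_k$. Give a coloring $\sigma$ that is constant on the blocks of $\mathcal B_k$ the weight $\prod_B\tau_k(\sigma(B))$. These weights sum to 1. If $\sigma$ has frequencies $\tau_k$, its weight is at least
$$\prod_B\tau_k(\sigma(B))^{|B|/b_k}=e^{-nH(\tau_k)/b_k}.$$
So at most $e^{nH(\tau_k)/b_k}$ colorings with these frequencies are constant on blocks.

By the standard estimates for types [16, Ch. 11], at least $(n+1)^{-q}e^{nH(\tau_k)}$ colorings have frequencies $\tau_k$. A fixed one is therefore constant on the random blocks with probability at most $(n+1)^qe^{-np_kH(\tau_k)}$. There are at most $(n+1)^{q^r}$ choices of $\tau$, and at most $e^{nH(\tau)}$ tuples of colorings for each. Hence (ii) fails with probability at most $(n+1)^{q^r+qr}e^{-n/q}$. ∎

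**Theorem II.1.** Let the orthogonal projections $\Pi_k$ of $\mathbb R^d$ satisfy (2) with $\kappa>1$. There is an integer $q$, depending only on the $\Pi_k$ and $b_k$, with the following property. If the $\mathcal B_k$ are randomly labeled partitions with block sizes between $b_k$ and $2b_k$, then w.h.p.
$$Q(x):=\sum_k\sum_{B\in\mathcal B_k}\sum_{i,j\in B}|\Pi_k(x_i-x_j)|^2\ge\frac{\|x\|^2}{q}\tag{10}$$
for all centered $x\in(\mathbb R^d)^n$.

*Proof:* Fix $\kappa'\in(1,\kappa)$ and take $\epsilon$ from Lemma II.4. It suffices to show that, for some $q$, properties (i) and (ii) imply (10). Note that $\sqrt Q$ is a seminorm, and that $\sqrt{Q(x)}\le\beta\|x\|$ with $\beta^2=4\sum_kb_k$.

First let $z$ be supported on at most $\epsilon n$ vertices. Let $\ell_k(i)$ be the minimum of $|z_j|$ over the block of $\mathcal B_k$ containing $i$. Apply (i) to the sets $\{i:|z_i|^2>t\}$ and integrate over $t>0$. This gives
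$$\sum_kp_k\sum_i\ell_k(i)^2\le\kappa'\|z\|^2.$$
If $j$ attains the minimum, then $|\Pi_kz_i|\le\ell_k(i)+|\Pi_k(z_i-z_j)|$. By (2) and Minkowski's inequality,
$$(\sqrt\kappa-\sqrt{\kappa'})\|z\|\le\sqrt{Q(z)}.\tag{11}$$

Now suppose that no $q$ works. Then for every $q$ there are some $n$, partitions satisfying (i) and (ii), and a centered $x$ with $\|x\|^2=n$ and $Q(x)<n/q$. Let $i$ be a uniform vertex. Then $x_i$ has mean zero and second moment 1. Along a subsequence $q\to\infty$, it converges in law to a vector $Z$ with mean zero and finite second moment.

Choose a representative of each block, and let $\rho_k(i)$ represent the block of $\mathcal B_k$ containing $i$. Then $\mathbb E|\Pi_k(x_i-x_{\rho_k(i)})|^2\le1/q$. So $(\Pi_kx_{\rho_k(i)})_k$ converges in law to $(\Pi_kZ)_k$.

Given maps $\phi_k$ as in Lemma II.3, property (ii) applies for large $q$ to the colorings $\sigma_k(i)=\phi_k(\Pi_kx_{\rho_k(i)})$. By the continuous mapping theorem, it becomes (6) in the limit. Hence $Z=0$ almost surely.

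Fix $\eta\in(0,1)$, and obtain $z$ from $x$ by setting to zero all entries with $|x_i|\le\eta$. Then $\|x-z\|\le\eta\sqrt n$. Since $Z=0$, the support of $z$ has at most $\epsilon n$ vertices for large $q$. So (11) gives
$$(\sqrt\kappa-\sqrt{\kappa'})(1-\eta)\le q^{-1/2}+\beta\eta .$$
This is false for small $\eta$ and large $q$. ∎

To pass from graphs to partitions we use the traversal that shows the cube of a tree to be Hamiltonian (cf. [17]).

**Lemma II.5.** Suppose that a graph has nonzero weights at least 1 and that all its components have at least $b$ vertices. Then its vertices can be partitioned into blocks of sizes between $b$ and $2b$ such that, for all vectors $u_i$,
$$\sum_B\sum_{i,j\in B}|u_i-u_j|^2\le48b^3\sum_{i,j}a_{ij}|u_i-u_j|^2.$$

*Proof:* Ignore directions, and traverse a spanning tree of each component depth first. Each tree edge is used twice. List the vertices of even depth at their first visit, and those of odd depth at their last visit. Every step from odd to even depth lists one of its endpoints. So consecutive vertices of the list are at most three steps apart.

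Cut the list into consecutive blocks of sizes between $b$ and $2b$. These occupy nonoverlapping stretches of the traversal, each of at most $6b$ steps. For each of the at most $4b^2$ pairs in a block, $|u_i-u_j|^2$ is at most $6b$ times the sum of the squared increments along the stretch. Summing over blocks gives the result. ∎

## III. Continuous-time systems

Let $\mathcal G_k$ be graphs with weights $a^k_{ij}$ and Laplacian matrices $L_k$. The state equation is
$$\dot x=\begin{pmatrix}f(x_1,t)\\\vdots\\f(x_n,t)\end{pmatrix}-\xi\mathcal Lx,\qquad\mathcal L=\sum_{k=1}^rL_k\otimes D_k,\tag{12}$$
where $\xi\ge0$ is the coupling strength. The array *synchronizes* if $|x_i-x_j|\to0$ for all $i,j$ and all initial conditions.

Let $\mathcal F(P)$ be the class of continuous $f$ for which there is $c>0$ with
$$(y-z)^T(f(y,t)-f(z,t))\le P[y-z]-c|y-z|^2$$
for all $y,z,t$. This is the hypothesis of [1] with $V=I$. The case of a general $V\succ0$, with $VD_k$ and $VP$ symmetric positive semidefinite, reduces to it by a change of coordinates.

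For balanced graphs, $\mathcal L$ preserves the centered vectors, and
$$\mathcal E(x):=x^T\mathcal Lx=\frac12\sum_k\sum_{i,j}a^k_{ij}D_k[x_i-x_j].$$

**Definition III.1.** For balanced graphs, $\xi^*$ is the least $\xi\ge0$ such that $\xi\mathcal E(x)\ge\sum_iP[x_i]$ for all centered $x$. If there is none, $\xi^*=\infty$.

This inequality is the criterion of [1] with $U$ the Laplacian matrix of the complete graph. We recall why it is sufficient, and note that it is exact for undirected graphs.

**Lemma III.1.** If the graphs are balanced and $\xi\ge\xi^*$, then (12) synchronizes for all $f\in\mathcal F(P)$. If they are undirected and $\xi<\xi^*$, then it fails to synchronize for some linear $f\in\mathcal F(P)$.

*Proof:* Let $\bar x$ be the mean of the $x_i$, and let $y_i=x_i-\bar x$. For $\xi\ge\xi^*$,
$$\frac12\frac d{dt}\|y\|^2=\sum_iy_i^T(f(x_i,t)-f(\bar x,t))-\xi\mathcal E(y)\le-c\|y\|^2.$$
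In the second case, the symmetric matrix $I\otimes P-\xi\mathcal L$ has a centered eigenvector with eigenvalue $c>0$. It is an unsynchronized equilibrium for $f(z)=(P-cI)z$. ∎

**Definition III.2.** A *$b$-family* consists, for each of infinitely many $n$, of balanced graphs $\mathcal G_1,\dots,\mathcal G_r$ on $n$ vertices such that all nonzero weights are at least 1 and every component of $\mathcal G_k$ has at least $b_k$ vertices.

The family is *tight* if there are constants $\alpha,w>0$ such that each $\mathcal G_k$ has at least $\alpha n$ components with exactly $b_k$ vertices and weights at most $w$.

For instance, disjoint unions of directed cycles of length $b_k$ form a tight family, as do disjoint unions of paths on $b_k$ vertices.

**Theorem III.1.** Let the $D_k$ and $P$ be symmetric positive semidefinite, and label the graphs at random.

(a) If $PW^*=0$, there is a constant $\xi_0$, depending only on $P$, the $D_k$ and the $b_k$, such that $\xi^*\le\xi_0$ w.h.p. for every $b$-family. Thus w.h.p. (12) synchronizes for all $f\in\mathcal F(P)$ and all $\xi\ge\xi_0$.

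(b) If $PW^*\ne0$, then $\xi^*\to\infty$ in probability for every tight $b$-family. If the graphs are also undirected, then for each fixed $\xi$, w.h.p. some $f\in\mathcal F(P)$ is not synchronized.

*Proof:* The statements about (12) follow from those about $\xi^*$ by Lemma III.1.

(a) Take $\pi$ and $\Pi_k$ from Lemma II.1. Comparing kernels, we have $P[v]\le C|\pi v|^2$ and $|\Pi_k\pi v|^2\le CD_k[v]$. Before labeling, partition each $\mathcal G_k$ by Lemma II.5. By Theorem II.1 and Lemma II.5, w.h.p. every centered $x$ satisfies
$$\sum_iP[x_i]\le C\sum_i|\pi x_i|^2\le Cq\,Q(\pi x_1,\dots,\pi x_n)\le\xi_0\,\mathcal E(x),$$
where $\xi_0=96C^2q\max_kb_k^3$.

(b) Suppose that for some tight family and some $K$, the probability that $\xi^*\le K$ does not tend to zero. We construct a solution of (4), so that $PW^*=0$ by Lemma II.2.

Let $\mathbb T$ be the hypergraph in which each vertex lies in exactly one block of each color $k$, a block of color $k$ has $b_k$ vertices, and the vertex-block incidence graph is a tree.

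*Step 1: finite parts of $\mathbb T$ occur in the array.* Let $T$ be a finite connected set of blocks, $t_k$ of them of color $k$. It has $s=1+\sum_kt_k(b_k-1)$ vertices. Let $n_k\ge\alpha n$ count the components of $\mathcal G_k$ with $b_k$ vertices and weights at most $w$. A *copy* of $T$ is an injection of its vertices into $\{1,\dots,n\}$ that maps each block of color $k$ onto one of these components. In falling factorial notation, the expected number of copies is
$$\mu=(n)_s\prod_k\frac{(n_k)_{t_k}(b_k!)^{t_k}}{(n)_{t_kb_k}},$$
which has order $n$.

The same formula with $2s$ and $2t_k$ shows that the expected number of ordered pairs of disjoint copies is $(1+o(1))\mu^2$. Each copy meets a bounded number of copies, since fixing the image of one vertex leaves boundedly many choices for the rest. The variance is therefore $o(\mu^2)$, and a copy exists w.h.p.

*Step 2: an inequality on $\mathbb T$.* Let $y$ be a finitely supported $\mathbb R^m$-valued function on $\mathbb T$. Choose $T$ to contain all blocks that meet its support. For arbitrarily large $n$, there is a labeling that has $\xi^*\le K$ and contains a copy of $T$. Transfer $y$ to the copy and extend it by zero. Subtracting the mean leaves $\mathcal E$ unchanged and changes $\sum_iP[y_i]$ by $O(1/n)$. Letting $n\to\infty$ gives
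$$\Psi(y):=\frac{Kw}2\sum_k\sum_{B\text{ of color }k}\ \sum_{i,j\in B}D_k[y_i-y_j]-\sum_iP[y_i]\ge0.$$

*Step 3: elimination along the tree.* Fix a vertex $o$ and write $\Psi(y)=\sum_k\Psi_k(y)-P[y_o]$. Here $\Psi_k$ collects the terms of the color $k$ block at $o$, of its other vertices, and of everything beyond them. Let $Y_k[v]$ be the infimum of $\Psi_k(y)$ over finitely supported $y$ with $y_o=v$. The branches share only $o$, so
$$X[v]:=\sum_kY_k[v]-P[v]=\inf_{y_o=v}\Psi(y)\ge0.$$
In particular each $Y_k[v]$ is finite. Minimizing over a finite depth gives a quadratic form in $v$, namely a Schur complement. So the pointwise limit $Y_k$ is a quadratic form.

Give the value $v$ to all $b_k$ vertices of the color $k$ block at $o$, and minimize beyond them. The block itself contributes zero. Each of its $b_k-1$ vertices other than $o$ contributes $\sum_{l\ne k}Y_l[v]-P[v]$. Hence
$$Y_k[v]\le(b_k-1)(X[v]-Y_k[v]),$$
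that is, $Y_k\preceq p_kX$.

Moreover, $Y_k[v]$ depends only on $D_kv$. So $Y_k\preceq p_kX_k$, where $X_k[v]=\min_{u\in\ker D_k}X[v+u]$. Since $X+P=\sum_kY_k$, the forms $X$ and $X_k$ satisfy (4). ∎

The constant $\xi_0$ comes from the compactness argument in Theorem II.1, and the proof gives no numerical value for it.

### A. The case $P=aI$

For $a>0$, the class $\mathcal F(aI)$ contains every continuous $f$ whose Lipschitz constant in the state is less than $a$. The criterion becomes $W^*=0$. In this case we also get an answer, for random labelings, to the question in [1] of when $\mathcal L$ has a zero eigenvalue of multiplicity $m$.

**Corollary III.1.** Suppose that $\delta(W)>0$ for all $W\ne0$. There is $\gamma>0$ such that, for every randomly labeled $b$-family, w.h.p. zero is an eigenvalue of $\mathcal L$ of multiplicity $m$ and all other eigenvalues have real part at least $\gamma$.

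*Proof:* With $P=I$, Theorem III.1 gives $x^T\mathcal Lx\ge\|x\|^2/\xi_0$ on the invariant subspace of centered vectors. ∎

**Corollary III.2.** Let $r\ge m$, $b_k=b$ and $D_k=d_kd_k^T$, where any $m$ of the vectors $d_k$ are linearly independent. Then $W^*=0$ if and only if $r(1-1/b)>m$.

*Proof:* Put $p=1-1/b$. A subspace $W$ of dimension $j\ge1$ is orthogonal to at most $m-j$ of the $d_k$. So $\delta(W)\ge p(r-m+j)-j\ge pr-m=\delta(\mathbb R^m)$. ∎

Taking $b=2$ gives the threshold of $2m+1$ matchings mentioned in the introduction.

### B. Arbitrary labelings

When $\delta$ takes a negative value, no choice of labels, directions or weights can help.

**Theorem III.2.** Let the $\mathcal G_k$ be any directed graphs on $n$ vertices whose components have at most $b_k$ vertices. Suppose that $\delta(W)<0$ and $n>\dim W/|\delta(W)|$ for some $W$. Then (12) with $f=0$ does not synchronize for any $\xi$.

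*Proof:* Consider the vectors with all $x_i\in W$ such that, for each $k$, $D_kx_i$ is constant on the components of $\mathcal G_k$. They lie in $\ker\mathcal L$. Since $\mathcal G_k$ has at least $n/b_k$ components, it imposes at most $np_k\dim D_kW$ linear conditions. So these vectors form a space of dimension at least $-n\delta(W)>\dim W$, and one of them is not synchronized. ∎

Suppose that $P\succ0$ and that all components of $\mathcal G_k$ in a $b$-family have exactly $b_k$ vertices. If $\min_{W\ne0}\delta(W)$ is positive, almost all labelings of a large array synchronize $\mathcal F(P)$ with bounded coupling. If it is negative, no labeling of a large array does so at any coupling.

The successful labelings lie outside the commuting case of [1]. For a balanced graph, $\lim_{t\to\infty}e^{-tL_k}$ averages over components, so here it has $b_k$ nonzero entries in each row. If the $L_k$ commute and the graph sum is connected, the product of these limits has all entries $1/n$. This forces $n\le\prod_kb_k$.

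### C. Planar systems coupled via three networks

In the following case the bound of Theorem III.2 is attained.

**Theorem III.3.** Let $m=2$, $r=3$ and $D_k=d_kd_k^T$, with the $d_k$ pairwise linearly independent. Put $s=1/b_1+1/b_2+1/b_3$. Call $n$ *attainable* if there are graphs $\mathcal G_k$ on $n$ vertices, with components of at most $b_k$ vertices, such that (12) synchronizes for every Lipschitz $f$ once $\xi$ is large enough.

If $s>1$, the largest attainable $n$ is $2/(s-1)$. If $s\le1$, arbitrarily large $n$ are attainable.

*Proof:* Since $\delta(\mathbb R^2)=1-s$, the upper bound follows from Theorem III.2.

The triangle group
$$\langle g_1,g_2,g_3\mid g_1^{b_1}=g_2^{b_2}=g_3^{b_3}=g_1g_2g_3=1\rangle$$
has order $2/(s-1)$ if $s>1$. Otherwise it is an infinite, finitely generated linear group [18], so it has arbitrarily large finite quotients by Mal'cev's theorem on residual finiteness [19].

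Take a finite quotient of order $n$. Let $R_k$ be the permutation matrix of $g_k$ in its regular representation, and put $L_k=I-R_k$. Then $\mathcal G_k$ is a union of directed cycles of length at most $b_k$. By Lemma III.1, it suffices to show that $\mathcal E(x)=0$ forces all $x_i$ to be equal. We use an argument of Dynnikov and Novikov for the triangle equation on surfaces [20].

Choose nonzero $\alpha_k$ with $\sum_k\alpha_kd_k=0$, and define $u_k\in\mathbb R^n$ by $u_k(i)=\alpha_kd_k^Tx_i$. Then $u_1+u_2+u_3=0$, and $\mathcal E(x)=0$ gives $R_ku_k=u_k$. Since $R_2=R_1^{-1}R_3^{-1}$ and the $R_k$ are orthogonal,
$$u_1^TR_2u_3=u_1^Tu_3,\qquad u_2^TR_2u_3=u_2^Tu_3.$$
Thus $(u_1,u_2,R_2u_3)$ and $(u_1,u_2,u_3)$ have the same Gram matrix. It follows that $u_1+u_2+R_2u_3=0$, so $R_2u_3=u_3$.

Any two of the $R_k$ generate a transitive group, so $u_3$ is constant. Then $u_1=-u_2-u_3$ is fixed by $R_1$ and $R_2$, and is constant too. As $d_1$ and $d_3$ span $\mathbb R^2$, all $x_i$ are equal. ∎

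For example, let the three networks consist of pairs, triples and groups of size $b_3$.

- If $b_3=5$, at most 60 systems can be synchronized, and the icosahedral group attains this.
- If $b_3=6$, arbitrarily large arrays can be synchronized, but random labelings of a tight family have $\xi^*\to\infty$ for $P=I$.
- If $b_3=7$, then $\delta(\mathbb R^2)=1/42$ and $\delta\ge1/6$ on lines. So bounded coupling suffices for almost all labelings of a $b$-family.

## IV. Discrete-time systems

Consider the coupled maps
$$x(t+1)=(I-\xi\mathcal L)\begin{pmatrix}f(x_1(t),t)\\\vdots\\f(x_n(t),t)\end{pmatrix}.\tag{13}$$
Maps with Lipschitz constant below 1 synchronize without coupling. The question is whether a fixed constant above 1 can be allowed in arrays of every size.

**Theorem IV.1.** Consider a randomly labeled $b$-family whose weighted outdegrees are at most $\Delta$.

(a) If $W^*=0$, there are $\xi>0$ and $c>1$, depending only on $\Delta$, the $D_k$ and the $b_k$, such that w.h.p. (13) synchronizes for all $f$ with Lipschitz constant at most $c$.

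(b) If $W^*\ne0$ and the family is tight and undirected, then for all fixed $\xi>0$ and $c>1$, w.h.p. (13) does not synchronize for $f(z)=cz$.

*Proof:* Take $P=I$ in Theorem III.1.

(a) Let $\gamma=1/\xi_0$. The graphs are balanced, so $\|\mathcal L\|_2\le\Lambda:=2\Delta\sum_k\|D_k\|_2$. With $\xi=\gamma/\Lambda^2$, w.h.p. every centered $y$ satisfies
$$\|(I-\xi\mathcal L)y\|^2\le(1-2\xi\gamma+\xi^2\Lambda^2)\|y\|^2=(1-\gamma^2/\Lambda^2)\|y\|^2.$$
Applying $f$ multiplies the distance to the synchronized states by at most $c$, and $I-\xi\mathcal L$ fixes those states. So any $c>1$ with $c^2(1-\gamma^2/\Lambda^2)<1$ will do.

(b) The smallest eigenvalue of $\mathcal L$ on centered vectors is $1/\xi^*$, which tends to zero in probability. Each step multiplies its eigenvector by $c(1-\xi/\xi^*)$, and this exceeds 1 w.h.p. ∎

## V. Conclusions

Balanced networks with symmetric positive semidefinite coupling can synchronize arbitrarily large arrays at bounded strength, even when every network is disconnected and every coupling matrix is singular. The $k$-th network counts with weight $1-1/b_k$, and these weights determine a subspace $W^*$ of the state space. Under random labeling, bounded coupling suffices if the stabilizing feedback vanishes on $W^*$. For tight undirected families it suffices only then.

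Two questions remain. We have no explicit estimate of $\xi_0$. Also, in the boundary case $\min_{W\ne0}\delta(W)=0$ we have settled random labelings of tight families, but we do not know in general what a specially chosen labeling can achieve.
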